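# On a Linear Obstruction to the Specialization of Neural Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular networks are built in the hope that each module will take charge of one reusable piece of a task. Jarvis, Klein, Rosman and Saxe (2023) studied datasets that mix compositional and non-compositional features, and showed that a linear network specializes only if its architecture already separates the two. Their proof passes through an explicit singular value decomposition, the exact learning dynamics, and formulas for four partitioned norms. Here we give a direct proof. The compositional features are linear combinations of the non-compositional ones, and training preserves the corresponding relations among the weights. Each impossibility result is one block of these relations, and the positive result needs one scalar differential equation. Finally, we show that the argument extends to small random initial weights and to non-linear hidden layers.

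## 1 Introduction

A child who can find a green cup and a yellow plate can usually find a green plate. Such reuse of familiar parts is called *systematic generalization*. Whether neural networks acquire it has long been disputed (Fodor & Pylyshyn, 1988; Lake & Baroni, 2018).

Jarvis et al. (2023) answered the question in a minimal setting. Each example is described both by shared binary features and by features that name that example alone. Their main result consists of three observations. A dense linear network cannot learn a systematic mapping, partitioning its outputs is not enough, and partitioning both inputs and outputs succeeds.

In this work we trace both failures to one cause: the name of an example determines its shared features linearly. In particular,

- We prove the three observations for every dataset in the space and at every time in training. The proof holds for a larger class of initial weights than the original one.
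- We obtain the impossibility results, with sharp constants, without computing a singular value or solving for a trajectory. The whole argument is Equation (2), Lemma 4.1 and Appendices B.1–B.2.
- We recover the exact dynamics and norm formulas by a separate short calculation in Appendix A.

Section 7 treats random initial weights and non-linear networks, and is not needed for the main result. Observations 5.1, 6.1 and 6.2 keep the numbers they have in Jarvis et al. (2023).

## 2 Background

Neural Module Networks (Andreas et al., 2016) compose their modules by design, but experiments show that the modules often fail to specialize (Bahdanau et al., 2019; Mittal et al., 2022). Jarvis et al. (2023) account for this in four steps:

1. They state block formulas for the singular value decomposition (SVD) of the data covariances and verify them over several pages (their Appendix D).
2. They insert these formulas into the solution of Saxe et al. (2014; 2019).
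3. They express four block norms in terms of the resulting modes (their Appendices E–G).
4. They check which coefficients are positive (their Appendix H).

Later work extends the exact dynamics to iterated learning (Jarvis et al., 2024). We know of no other proof of the three observations.

Our tools are standard. It is well known that gradient descent leaves the first layer unchanged in directions orthogonal to the inputs; see Warmuth et al. (2020) and Min et al. (2021). We claim no novelty for the equally elementary statement about the last layer. Closest in spirit is the "memorization leak" of Lippl & Stachenfeld (2025), in which minimum-norm kernel models place weight on features that identify whole examples. What we add is that these two facts about the outer layers, applied to one dependency among the features, replace all four steps above.

Appendix A is an instance of the criterion of Rubruck et al. (2024, Proposition 1), by which commuting input and output Gram matrices give solvable dynamics. Section 7 uses the conserved imbalance between layers (Arora et al., 2018). Our ways of deriving weight bounds and convergence from it follow Min et al. (2021). Everything we use from these works is proved below.

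## 3 A Linear Dependency in the Space of Datasets

We recall the datasets of Jarvis et al. (2023). Fix positive integers $n_x,n_y,k_x,k_y$ with $n_y\le n_x$, and a scale $r>0$. There are $N=2^{n_x}$ examples. The rows of $\Omega_x\in\{\pm1\}^{N\times n_x}$ list all sign patterns. The matrix $\Omega_y$ consists of $n_y$ of its columns, which we may take to be the first. For $s\in\{x,y\}$, the non-compositional features are $\Gamma_s=[\,rI_N\ \cdots\ rI_N\,]$, with $k_s$ identity blocks. The data and their covariances are

$$
X=[\,\Omega_x\ \ \Gamma_x\,]^T,\qquad Y=[\,\Omega_y\ \ \Gamma_y\,]^T,\qquad \Sigma^x=\tfrac1N XX^T,\qquad \Sigma^{yx}=\tfrac1N YX^T .
$$

Put $g_s=k_sr^2$, so that $\Gamma_s\Gamma_s^T=g_sI$. Also $\Omega_s^T\Omega_s=NI$. Define

$$
L_s=\frac{\Gamma_s^T\Omega_s}{g_s},\qquad Z_s=\begin{bmatrix}I\\-L_s\end{bmatrix},\qquad \rho_s=\sqrt{N/g_s}. \tag{1}
$$

Then $L_s^TL_s=\rho_s^2I$ and $\Gamma_sL_s=\Omega_s$. The second identity is the dependency we need. It says that

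$$
X^TZ_x=0,\qquad Y^TZ_y=0. \tag{2}
$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Systematicity as a Condition on Blocks

Jarvis et al. (2023, Definition 3.1) ask a network to isolate and learn a sub-task whose covariances have lower rank than those of the full dataset. The sub-task $\Omega_x\to\Omega_y$ always meets the rank condition. Its covariances are $I_{n_x}$ and $E=[\,I_{n_y}\ \ 0\,]$, of ranks $n_x$ and $n_y$, both less than $N$. In contrast, $X$ and $Y$ each contain $rI_N$ and so have full column rank. Hence $\Sigma^x$ and $\Sigma^{yx}$ have rank $N$.

The question is therefore whether the sub-task is isolated. Split the network's input-output matrix by type of feature:

$$
W=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad
\begin{array}{ll}A:\Omega_x\to\Omega_y, & B:\Gamma_x\to\Omega_y,\\ C:\Omega_x\to\Gamma_y, & D:\Gamma_x\to\Gamma_y.\end{array}
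$$

The Frobenius norms of these blocks are the four partitioned norms of Jarvis et al. The following is the criterion used in their Appendix H.

**Definition 3.1.** The mapping $W$ is *systematic* if $A\neq0$, $B=0$ and $C=0$.

## 4 What Learning Preserves in Shallow and Deep Linear Networks

As in Jarvis et al. (2023), training is gradient flow on the squared error, with time constant $\tau>0$. Write $G=\Sigma^{yx}-W\Sigma^x$. A deep network $W=W_2W_1$ follows

$$
\tau\dot W_1=W_2^TG,\qquad \tau\dot W_2=GW_1^T, \tag{3}
$$

and a shallow network follows $\tau\dot W=G$. These are gradient flows of smooth non-negative losses, so they exist for all $t\ge0$.

**Lemma 4.1.** *In a deep network, $W_1Z_x$ is constant and $\|Z_y^TW_2\|$ is non-increasing. In a shallow network the same holds for $WZ_x$ and $\|Z_y^TW\|$.*

*Proof.* The first half of (2) gives $GZ_x=0$, so $W_1Z_x$ is constant. The second half gives $Z_y^TG=-Z_y^TW\Sigma^x$. For any fixed vector $a$, the vector $z=W_2^TZ_ya$ therefore satisfies

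$$
\tau\tfrac{d}{dt}\|z\|^2=-2\,z^TW_1\Sigma^xW_1^Tz\le0 .
$$

For a shallow network, $GZ_x=0$ makes $WZ_x$ constant, and $z=W^TZ_ya$ satisfies $\tau\frac{d}{dt}\|z\|^2=-2z^T\Sigma^xz\le0$. ∎

Call the initial weights *admissible* if $W_1Z_x=0$ and $Z_y^TW_2=0$. For a shallow network, read $W$ in place of both layers. By Lemma 4.1, admissible weights stay admissible.

This covers the setting of the original proof. Jarvis et al. model small random weights by the solution of Saxe et al., which is the trajectory from the *decoupled* start

$$
W_1(0)=\sqrt{\pi_0}\,RV^T,\qquad W_2(0)=\sqrt{\pi_0}\,UR^T, \tag{4}
$$

or from $W(0)=\pi_0UV^T$ in the shallow case. Here $\pi_0>0$, $R^TR=I$, and $\Sigma^{yx}=USV^T$ is a compact SVD, so $S$ is invertible. We do not need to know $U$ or $V$ to see that this start is admissible. By (2),

$$
V^TZ_x=S^{-1}U^T\Sigma^{yx}Z_x=0,\qquad Z_y^TU=Z_y^T\Sigma^{yx}VS^{-1}=0 .
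$$

Admissible weights in general need not be small, balanced or decoupled, and the hidden layer may have any width.

## 5 Dense Networks over the Course of Learning

We can now read off the first result. Its proof is in Appendix B.1.

**Observation 5.1.** *Train a shallow or deep dense network from admissible weights on any dataset in the space. At every time,*

$$
A=BL_x=L_y^TC, \tag{5}
$$

*and consequently*

$$
\|B\|_F^2\ge\frac{k_xr^2}{2^{n_x}}\|A\|_F^2,\qquad \|C\|_F^2\ge\frac{k_yr^2}{2^{n_x}}\|A\|_F^2. \tag{6}
$$

*Thus $A\ne0$ forces both $B\ne0$ and $C\neq0$, and the mapping is never systematic.*

*Proof Sketch:* Lemma 4.1 gives $WZ_x=0$ and $Z_y^TW=0$. The first blocks of these two equations are (5).

Neither constant in (6) can be improved. By Appendix A, decoupled trajectories attain the first bound always, and the second when $n_x=n_y$.

## 6 Partitioned Architectures

A modular network consists of linear modules with separate weights and disjoint sets of outputs. Its loss is a sum over the modules, so each module follows (3) for its own inputs and targets. We call a module admissible if it satisfies the conditions of Section 4 for its own features. The input condition is dropped if it reads no identity block, and the output condition is dropped if it predicts none. A condition is also dropped if the module has no compositional features on that side. Decoupled starts are again admissible.

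In the *output-partitioned* network, two modules both read all of $X$. The first predicts $\Omega_y$ and the second predicts $\Gamma_y$. The next statement, proved in Appendix B.2, also covers the imperfect partitions in Appendix G of Jarvis et al. (2023).

**Observation 6.1.** *Suppose the module that maps $\Omega_x$ to $\Omega_y$ starts from admissible weights. The following hold for every dataset and at every time.*

1. *If this module reads at least one identity block, then $A\neq0$ implies $B\ne0$. In particular, the output-partitioned network is never systematic.*
2. *If it predicts at least one identity block, then $A\ne0$ implies $C\neq0$.*
3. *In the output-partitioned network, $A\ne0$ does not imply $C\ne0$.*

*Proof Sketch:* The two halves of Lemma 4.1 are independent, and each applies to a single module. Once the outputs are partitioned, $A$ and $C$ belong to modules that do not interact.

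Part 3 is the partial benefit of modularity, in the form proved in Appendix H.2 of Jarvis et al. It does not say that $C$ must vanish. As their Appendix F notes, the second module generally does use $\Omega_x$.

In the *fully partitioned* network, one module maps $\Omega_x$ to $\Omega_y$ and another maps $\Gamma_x$ to $\Gamma_y$. Appendix B.3 proves the following.

**Observation 6.2.** *For every dataset, the fully partitioned network has $B=C=0$ at all times. From a decoupled start its mapping is systematic at all times, and $A$ converges to the solution $E$ of the lower-rank sub-task.*

*Proof Sketch:* The cross connections are absent. The compositional module keeps the form $A=w^2E$ for a positive scalar $w$, which tends to $1$.

## 7 Random Weights and Non-linear Networks

Small random weights are only approximately admissible, and they are not exactly of the form (4). The next statement shows that the conclusions hold for them as well, with no approximation of the dynamics. Its proof is in Appendix B.4.

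**Observation 7.1.** *Consider deep linear networks on any dataset in the space.*

1. *Start a dense network from any weights with $\|W_1(0)\|,\|W_2(0)\|\le\sigma$. At every time,*
$$
\|A\|\le\rho_x\|B\|+\sigma\sqrt{(1+\rho_x^2)\,(\|A\|+\|B\|+\sigma^2)}. \tag{7}
$$
*In particular, $B=0$ forces $\|A\|\le(2+\rho_x^2)\sigma^2$. The same holds with $(C,\rho_y)$ in place of $(B,\rho_x)$.*
2. *If the initial weights of a dense network have a joint density, then almost surely $B\ne0$ and $C\ne0$ at every epoch $t\in\mathbb Z^+$.*
3. *In the fully partitioned network, suppose the compositional module has at least $n_x+n_y$ hidden units and initial weights with a joint density. Then $A\to E$ almost surely.*

*The statements about $B$ in parts 1 and 2 also hold for the output-partitioned network.*

*Proof Sketch:* Lemma 4.1 keeps $W_1Z_x$ and $Z_y^TW_2$ of order $\sigma$. The conserved imbalance bounds the weights that multiply them, and it also gives the convergence in part 3. Part 2 holds because preimages of null sets under the flow are null.

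By part 1, a dense network can be systematic only while $A$ is at most of order $\sigma^2$, its scale at initialization. The width in part 3 is at most the $2^{n_x}$ hidden units assumed by Jarvis et al.

The exact obstruction does not need linear hidden layers either. Let $f(x)=W_2\,\phi(W_1x)$, where $\phi$ is differentiable and may contain further trained layers. Train on the squared error from admissible weights, with any step sizes and mini-batches. Each update of $W_1$ is a sum of terms $ax^T$, where $x$ is a training input and so $x^TZ_x=0$. Each update of $W_2$ is a combination of terms $(y-W_2h)h^T$, where $y$ is a training target, and $Z_y^T$ annihilates these whenever $Z_y^TW_2=0$. By induction the weights stay admissible. Hence the blocks of the Jacobian $W_2\,\phi'(W_1x)\,W_1$ satisfy (5), at every input and after every step.

## 8 Discussion

We have shown that the failure to specialize in this space of datasets follows from the identity $\Omega_s=\Gamma_sL_s$. The exact dynamics describe when each part of the mapping is learned, but they are not needed to rule out a systematic mapping.

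The proof also shows where the result stops. Suppose a module predicting $\Omega_y$ reads $\Omega_x$ together with one naming feature for each of fewer than $N/2$ examples. A non-zero combination of the columns of $\Omega_x$ is non-zero on at least half of the examples, because flipping a bit with non-zero coefficient changes its value. The module's input features are therefore linearly independent, and its only zero-loss mapping has $A=E$ and $B=0$. Correlation with non-compositional inputs thus need not spoil a module that fits the data. What obstructs specialization here is that a whole identity block reproduces the compositional features.

## References

J. Andreas, M. Rohrbach, T. Darrell and D. Klein. Neural module networks. *CVPR*, 2016.

S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

D. Bahdanau, S. Murty, M. Noukhovitch, T. H. Nguyen, H. de Vries and A. Courville. Systematic generalization: what is required and can it be learned? *ICLR*, 2019.

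J. A. Fodor and Z. W. Pylyshyn. Connectionism and cognitive architecture: a critical analysis. *Cognition* 28, 1988.

D. Jarvis, R. Klein, B. Rosman and A. M. Saxe. On the specialization of neural modules. *ICLR*, 2023. arXiv:2409.14981.

D. Jarvis et al. A linear network theory of iterated learning. *NeurIPS Workshops*, 2024.

B. M. Lake and M. Baroni. Generalization without systematicity: on the compositional skills of sequence-to-sequence recurrent networks. *ICML*, 2018.

S. Lippl and K. Stachenfeld. When does compositional structure yield compositional generalization? A kernel theory. *ICLR*, 2025. arXiv:2405.16391.

H. Min, S. Tarmoun, R. Vidal and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

S. Mittal, Y. Bengio and G. Lajoie. Is a modular architecture enough? *NeurIPS*, 2022.

J. Rubruck, J. P. Bauer, A. Saxe and C. Summerfield. Early learning of the optimal constant solution in neural networks and humans. arXiv:2406.17467, 2024.

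A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

A. M. Saxe, J. L. McClelland and S. Ganguli. A mathematical theory of semantic development in deep neural networks. *PNAS* 116, 2019.

M. K. Warmuth, W. Kotłowski and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625, 2020.

## A Singular Values, Trajectories and Partitioned Norms

This appendix recovers the quantitative results of Jarvis et al. (2023). It is not used in Appendix B.

**Singular values.** Extend the columns of $\Omega_x/\sqrt N$ to an orthonormal basis $q_1,\dots,q_N$ of $\mathbb R^N$. The vector $\Omega_s^Tq_\alpha$ equals $\sqrt N e_\alpha$ for $\alpha\le n_s$, and is zero otherwise. The vectors $\Gamma_s^Tq_\alpha$ are mutually orthogonal, with squared length $g_s$. Hence $(Xq_\alpha)$ and $(Yq_\alpha)$ are orthogonal families, with squared lengths

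$$
\xi_\alpha=g_x+N\,\mathbf 1_{\alpha\le n_x},\qquad \eta_\alpha=g_y+N\,\mathbf 1_{\alpha\le n_y}.
$$

Let $v_\alpha=Xq_\alpha/\sqrt{\xi_\alpha}$ and $u_\alpha=Yq_\alpha/\sqrt{\eta_\alpha}$. Inserting $I=\sum_\alpha q_\alpha q_\alpha^T$ into $YX^T$ and $XX^T$ gives both decompositions:

$$
\Sigma^{yx}=\sum_\alpha\lambda_\alpha u_\alpha v_\alpha^T,\qquad \Sigma^x=\sum_\alpha\delta_\alpha v_\alpha v_\alpha^T,\qquad \lambda_\alpha=\frac{\sqrt{\xi_\alpha\eta_\alpha}}N,\qquad\delta_\alpha=\frac{\xi_\alpha}N .
$$

The modes fall into three groups.

| Group | Multiplicity | $N\lambda_\alpha$ | $N\delta_\alpha$ |
|---|---|---|---|
| I: $\alpha\le n_y$ | $n_y$ | $\sqrt{(N+g_x)(N+g_y)}$ | $N+g_x$ |
| II: $n_y<\alpha\le n_x$ | $n_x-n_y$ | $\sqrt{(N+g_x)\,g_y}$ | $N+g_x$ |
| III: $\alpha>n_x$ | $N-n_x$ | $\sqrt{g_xg_y}$ | $g_x$ |

These are the values found by Jarvis et al. Their Appendix D interchanges the first two multiplicities, but their norm formulas agree with the table.

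**Trajectories.** Any other compact SVD has factors $UO$ and $VO$ for some orthogonal $O$, and in (4) this only changes $R$. We may therefore use the SVD above. Let $h_\alpha$ be the columns of $R$. Substituting

$$
W_1=\sum_\alpha w_\alpha h_\alpha v_\alpha^T,\qquad W_2=\sum_\alpha w_\alpha u_\alpha h_\alpha^T
$$

reduces (3) to $\tau\dot w_\alpha=w_\alpha(\lambda_\alpha-\delta_\alpha w_\alpha^2)$. Thus $W=\sum_\alpha\pi_\alpha u_\alpha v_\alpha^T$, where $\pi_\alpha=w_\alpha^2$ is the logistic curve of Saxe et al.:

$$
\pi_\alpha(t)=\frac{\lambda_\alpha/\delta_\alpha}{1+\left(\frac{\lambda_\alpha}{\delta_\alpha\pi_0}-1\right)e^{-2\lambda_\alpha t/\tau}}.
$$

For a shallow network the same form of $W$ gives $\tau\dot\pi_\alpha=\lambda_\alpha-\delta_\alpha\pi_\alpha$, so

$$
\pi_\alpha(t)=\frac{\lambda_\alpha}{\delta_\alpha}+\Big(\pi_0-\frac{\lambda_\alpha}{\delta_\alpha}\Big)e^{-\delta_\alpha t/\tau}.
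$$

**Norms.** Put $p_s=N/(N+g_s)$. The compositional part of $v_\alpha$ has squared length $p_x\mathbf 1_{\alpha\le n_x}$, and that of $u_\alpha$ has squared length $p_y\mathbf 1_{\alpha\le n_y}$. Different modes remain orthogonal within each block, so Pythagoras' theorem gives

$$
\begin{aligned}
\|A\|_F^2&=n_y\,p_xp_y\,\pi_{\rm I}^2,\\
\|B\|_F^2&=n_y(1-p_x)p_y\,\pi_{\rm I}^2,\\
\|C\|_F^2&=n_y\,p_x(1-p_y)\,\pi_{\rm I}^2+(n_x-n_y)\,p_x\,\pi_{\rm II}^2,\\
\|D\|_F^2&=n_y(1-p_x)(1-p_y)\,\pi_{\rm I}^2+(n_x-n_y)(1-p_x)\,\pi_{\rm II}^2+(N-n_x)\,\pi_{\rm III}^2 .
\end{aligned}
$$

For a module of one of the partitioned networks, keep $N$ fixed, let $n_s$ and $k_s$ count only the features that module uses, and omit the modes with $\lambda_\alpha=0$.

## B Proofs of Observations

### B.1 Proof of Observation 5.1

By admissibility and Lemma 4.1, at every time

$$
0=WZ_x=\begin{bmatrix}A-BL_x\\ C-DL_x\end{bmatrix},\qquad 0=Z_y^TW=\begin{bmatrix}A-L_y^TC&\ B-L_y^TD\end{bmatrix}.
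$$

The first blocks give (5). Since $\|L_s\|=\rho_s$, we obtain $\|A\|_F\le\rho_x\|B\|_F$ and $\|A\|_F\le\rho_y\|C\|_F$. This is (6). ∎

### B.2 Proof of Observation 6.1

The input half of Lemma 4.1 uses only $X^TZ_x=0$, whatever the targets are. The output half uses only $Y^TZ_y=0$, whatever the inputs are.

Suppose the module reads at least one identity block, and define $L_x'$ by (1) from the blocks it reads. As in B.1, we get $A=B'L_x'$, where $B'$ is the submatrix of $B$ on those blocks. This proves part 1. If the module predicts at least one identity block, then likewise $A=L_y'^TC'$ for a submatrix $C'$ of $C$. This proves part 2.

For part 3, start the second module at zero weights. These are admissible and stationary, so $C=0$ for all time, whatever the first module does. It remains to exhibit an admissible first module with $A\ne0$ for all time. Take $W_2=I$ and $W_1=\Omega_y^TX^T/(N+g_x)$, with any further hidden units set to zero. Since $\Omega_y^TX^TX=(N+g_x)\Omega_y^T$, this module has zero loss and is stationary. It has $A=NE/(N+g_x)\neq0$. ∎

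### B.3 Proof of Observation 6.2

No path joins $\Gamma_x$ to $\Omega_y$ or $\Omega_x$ to $\Gamma_y$, so $B=C=0$. The compositional module trains on the lower-rank sub-task of Section 3.1, for which $G=E-A$. Since $EE^T=I$, its decoupled start has the form $W_1=wRE$, $W_2=wR^T$ with $w=\sqrt{\pi_0}$.

Substituting this form into (3) gives $\tau\dot w=w(1-w^2)$. Hence $w$ stays positive and tends to $1$. Thus $A=w^2E$ is never zero and converges to $E$, which solves the sub-task because $E\,\Omega_x^T=\Omega_y^T$. ∎

### B.4 Proof of Observation 7.1

By (3), the matrices $W_1W_1^T$ and $W_2^TW_2$ have the same derivative. The imbalance $\Delta=W_1W_1^T-W_2^TW_2$ is therefore constant.

**Part 1.** The initial bounds give $-\sigma^2I\preceq\Delta\preceq\sigma^2I$. Let $P$ consist of the first $n_y$ rows of $W_2$, so that $[\,A\ \ B\,]=PW_1$. Since $W_1W_1^T\succeq P^TP-\sigma^2I$,

$$
[\,A\ \ B\,][\,A\ \ B\,]^T\succeq(PP^T)^2-\sigma^2PP^T .
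$$

Evaluate this on a unit eigenvector of $PP^T$ with eigenvalue $m=\|P\|^2$. We get $m(m-\sigma^2)\le(\|A\|+\|B\|)^2$, and hence

$$
\|P\|^2\le\|A\|+\|B\|+\sigma^2 .
$$

Now $A-BL_x=PW_1Z_x$. Lemma 4.1 and $Z_x^TZ_x=(1+\rho_x^2)I$ give $\|W_1Z_x\|\le\sigma\sqrt{1+\rho_x^2}$. Together these prove (7).

If $B=0$, then (7) says that $\|A\|^2\le(1+\rho_x^2)\sigma^2(\|A\|+\sigma^2)$, which fails when $\|A\|>(2+\rho_x^2)\sigma^2$. Nothing so far has used $\Gamma_y$, so the argument also applies to the first module of the output-partitioned network.

For $C$, let $Q$ consist of the first $n_x$ columns of $W_1$, so that $W_2Q$ has blocks $A$ and $C$. From $W_2^TW_2\succeq QQ^T-\sigma^2I$ we get $\|Q\|^2\le\|A\|+\|C\|+\sigma^2$ in the same way. Finally, $A-L_y^TC=Z_y^TW_2Q$, and Lemma 4.1 gives $\|Z_y^TW_2\|\le\sigma\sqrt{1+\rho_y^2}$.

**Part 2.** In the architectures concerned, $B$ and $C$ are non-zero polynomial functions of the weights, so their zero sets have measure zero. The time-$t$ map of a smooth flow is a diffeomorphism onto an open set, so the preimages of these zero sets also have measure zero. Take the union over $t\in\mathbb Z^+$.

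**Part 3.** Here $W_1$ and $W_2$ are the weights of the compositional module. Condition on $W_1(0)$, whose range has dimension at most $n_x$. By the assumption on the width, there is a matrix $K$ with $n_y$ orthonormal columns such that $K^TW_1(0)=0$. The square matrix $W_2(0)K$ is almost surely invertible. Let $c>0$ be its least singular value.

Then $K^T\Delta K\preceq-c^2I$, so $(W_2K)^T(W_2K)\succeq c^2I$ at all times. Because $W_2K$ is square, it follows that

$$
W_2W_2^T\succeq(W_2K)(W_2K)^T\succeq c^2I .
$$

With $G=E-A$, Equation (3) now gives

$$
\tau\tfrac d{dt}\|G\|_F^2=-2\|W_2^TG\|_F^2-2\|GW_1^T\|_F^2\le-2c^2\|G\|_F^2 .
$$

Hence $A\to E$. ∎
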